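# Logarithmic Approximation of Fair Single-Commodity Traffic Routing via Two-Layer Traffic Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Routing traffic to minimize total travel time can give users of the same origin-destination (O-D) pair very different travel times. The $\beta$-fair system optimum problem asks for the most efficient routing in which these times differ by a factor of at most $\beta$. For fixed $\beta$ and travel-time functions of degree $m$, the best known polynomial-time guarantee is of order $m/\log m$.

We determine the approximability of this problem for a single O-D pair, with fairness measured on the paths that carry flow. We consider positive, nondecreasing, convex travel times with $t(\lambda x)\le\lambda^m t(x)$ for $\lambda\ge1$. For every fixed $\beta>1$ we give a polynomial-time $O(\log m)$-approximation, and we prove that this order is optimal unless P = NP. The method solves a convex program on two copies of the road network and decomposes its solution into routes whose travel times have an exponential tail. It also gives an optimal $O(\log m)$-approximation for minimizing the largest travel time of a single O-D pair. For BPR functions with a common exponent, we approximate the latter problem within a factor below 2, and within $5/4+\varepsilon$ in the affine case. With two O-D pairs, or with fairness measured on all positive paths, a factor of order $m/\log m$ is unavoidable for the $\beta$-fair problem unless P = NP.

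## 1 Introduction

A route guidance system can reduce congestion by sending some users along slower routes. Users are unlikely to accept a recommendation if others making the same trip arrive much sooner. This has led to the study of routings that minimize total travel time subject to a bound $\beta$ on the ratio between the travel times of users with the same origin and destination [1, 2, 3, 4]. Following Jalota, Solovey, Tsao, Zoepf and Pavone [4], we call this the $\beta$-fair system optimum ($\beta$-SO) problem.

The fairness constraint is not convex, and the problem is NP-hard [2]. The efficient methods with a guarantee compute an equilibrium for modified edge costs. One example is the interpolated traffic assignment problem (I-TAP) of [4], whose objective lies between those of the user equilibrium (UE) and the system optimum (SO). These methods are analyzed against the unconstrained SO. For degree-$m$ travel times and fixed $\beta$, even the best fair flow can cost $\Theta(m/\log m)$ times the SO, so no such analysis can give a smaller factor. This leaves open how closely an efficient algorithm can approach the best *fair* flow.

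In this work, we answer that question for a single O-D pair. We compare the travel times that users experience, which is the envy-free measure of [2] and of [4, Appendix B].

**Contributions.** We introduce the two-layer traffic assignment problem (2L-TAP), a convex relaxation of the requirement that every user arrive by a deadline. Its solutions decompose into routes with exponentially few late users. For convex travel times of degree at most $m$, defined in Section 3, we obtain the following results.

1. For a single O-D pair and fixed $\beta>1$, we approximate $\beta$-SO within $O(\log m)$ (Theorem 3). In the returned flow, no user can gain more than a factor $\beta$ by changing routes. I-TAP can lose a factor of order $m/\log m$ even with its best parameter (Lemma 1).
2. We approximate the smallest possible maximum travel time within $O(\log m)$ for a single O-D pair. The result extends to O-D pairs with a common origin, with an additional term logarithmic in the inverse of the smallest demand share (Theorem 1).
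3. Both single-pair guarantees are optimal up to constant factors unless P = NP. For the subclass of polynomials with nonnegative coefficients, they are optimal up to a factor $O(\log\log m)$ (Theorem 4).
4. For a single O-D pair and BPR functions with a common exponent, the factors become independent of $m$ (Theorem 6 and Corollary 1). For the maximum travel time, the guarantee improves from $4/3$ to $5/4+\varepsilon$ in the affine case, and from about $2.15$ to $1.54$ in the quartic case.

We also show that the guarantee for $\beta$-SO extends neither to two O-D pairs nor to the positive-path measure used in the main text of [4], unless P = NP (Theorem 5). The two measures behave almost identically in the experiments of [4], yet their approximability differs exponentially.

Section 2 discusses earlier work and Section 3 defines the problems. Section 4 develops the method, Section 5 proves its optimality, and Section 6 treats BPR functions. Section 7 lists open questions.

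## 2 Related Work

Jahn et al. [1] limit unfairness by admitting only paths whose length, in a metric fixed in advance, is nearly shortest. Angelelli et al. [3] constrain experienced travel times through mixed-integer programs. Roughgarden [5] bounds the unfairness of the SO, and Su et al. [6] compare several unfairness measures.

Basu et al. [2] distinguish used paths from positive paths. They prove that the best envy-free flow and the best approximate equilibrium are NP-hard to compute, even for one O-D pair. Their guarantees come from modified potentials [7] and bounded tolls [8]. For fixed $\beta$ these have the order $m/\log m$ of the price of anarchy [9]. We know of no better earlier approximation factor.

Correa, Schulz and Stier-Moses [10] study flows that minimize the maximum travel time. For one O-D pair, they prove NP-hardness and show that the UE is within the price of anarchy of the optimum. Liu et al. [11] obtain a factor $1/\eta$ by leaving an $\eta$ fraction of the demand unserved. Theorem 1 reduces this to $O(\log(2/\eta))$.

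Several of our tools have precedents. The constraint in 2L-TAP resembles the flow formulations of Gavish and Graves [12], and decomposing a flow by a random walk is standard. Our last algorithmic step adapts the interpolation idea of [4]. Section 6 restricts paths by free-flow time as in [1], and its constant also arises in continuous network design [13, 14]. The ladder network below, and the use of disjoint paths for hardness, come from Roughgarden's work on Braess's paradox [15].

## 3 Model and Problem Definition

The road network is a directed graph $G=(V,E)$. Each commodity $k\in K$ is an O-D pair with demand $d_k>0$. We normalize $\sum_k d_k=1$ and write $d_{\min}=\min_k d_k$. All paths are simple.

Each edge has a convex, nondecreasing travel-time function $t_e:\mathbb R_{\ge0}\to\mathbb R_{>0}$. For an integer $m\ge1$, we say that $t_e$ has *degree at most $m$* if
$$t_e(\lambda x)\le\lambda^m t_e(x)\qquad\text{for all }\lambda\ge1,\ x\ge0 .$$
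This covers polynomials of degree at most $m$ with nonnegative coefficients. By *BPR functions* we mean $t_e(x)=b_e+a_ex^m$, with $b_e>0$, $a_e\ge0$ and the same $m$ on all edges. All input numbers are rational, and each $t_e$ can be evaluated exactly at rational points in polynomial time.

### 3.1 Fairness and Efficiency Metrics

A path flow $f=(f_P)$ has value $|f|=\sum_P f_P$ and edge loads $x_e=\sum_{P\ni e}f_P$. It is *feasible* if it meets every demand exactly, and it *uses* $P$ if $f_P>0$. We write
$$t_P(f)=\sum_{e\in P}t_e(x_e),\qquad C(f)=\sum_e x_et_e(x_e),\qquad M(f)=\max_{P:\,f_P>0}t_P(f).$$
For any other edge quantity, a subscript $P$ likewise denotes its sum along $P$.

**Definition 1 (Fairness).** A feasible flow is *$\beta$-fair* if $t_P(f)\le\beta\,t_Q(f)$ for all used paths $P,Q$ of the same commodity. It is a *$\beta$-equilibrium* if this also holds when $Q$ is unused.

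A path is *positive* for a commodity if that commodity has flow on each of its edges. *Positive-path fairness* imposes the same inequality on all pairs of positive paths [2, 4].

### 3.2 The Optimization Problems

**Definition 2 ($\beta$-SO and Min-Max Routing).** The $\beta$-SO problem is to minimize $C$ over $\beta$-fair flows. The min-max problem is to minimize $M$ over feasible flows.

Since total demand is one, $C$ is the average travel time. Hence every $\beta$-fair single-commodity flow satisfies
$$C(f)\le M(f)\le\beta\,C(f).\tag{1}$$

### 3.3 Ladder Network Example

The solutions of I-TAP with parameter $\alpha\in[0,1]$ are the equilibria for the edge costs $t_e(x)+\alpha xt_e'(x)$ [4]. The following example shows that tuning $\alpha$ is not enough.

Let $m$ be large and $N=\lfloor m/(4\ln m)\rfloor$, so that $N^{1/m}\le1+\frac1{2N}$. In this example we measure loads in units in which the demand is $N+1$, and $C$ still denotes the average travel time. The *ladder* has origin $J_0$, junctions $J_1,\dots,J_N$ and destination $J_{N+1}$. Its edges are:

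- $A_i=(J_0,J_i)$ and $B_i=(J_i,J_{N+1})$ for $1\le i\le N$, with time $1+x^m$;
- $R_i=(J_i,J_{i+1})$ for $0\le i\le N$, with time $2+x^m$ for $i\in\{0,N\}$ and time $1$ otherwise.

Sending one unit along each of the paths
$$R_0B_1,\qquad A_iR_iB_{i+1}\ \ (1\le i<N),\qquad A_NR_N\tag{2}$$
gives every user a travel time of 5.

**Observation 1.** A feasible flow on the ladder that uses no edge with time above $N$ uses every edge.

To see this, note that each edge leaving the origin or entering the destination has load at most $1+\frac1{2N}$. Every edge lies in an origin-destination cut with $N$ other edges, all of this kind. Its load is therefore at least $N+1-N(1+\frac1{2N})=\frac12$.

**Lemma 1 (Gap of I-TAP).** *Add to the ladder a direct edge $(J_0,J_{N+1})$ of constant time $N$. For all $\alpha$ and $\beta$, every $\beta$-fair solution of I-TAP costs at least $N/(5\beta)$ times the $\beta$-SO optimum.*

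*Proof.* Suppose such a solution has $C<N/\beta$. By (1), all used paths take less than $N$, so the direct edge is unused. By Observation 1, the path $R_0R_1\cdots R_N$ is positive. At an equilibrium every positive path has minimum cost [2, Lemma 2]. But this path costs more than $N$, and the direct edge costs $N$. Hence $C\ge N/\beta$, while (2) gives a fair flow with $C=5$. ∎

## 4 A Method for the $\beta$-Fair System Optimum

The method has three steps. We solve a relaxation of the deadline constraint $M(f)\le T$ (Section 4.1). We turn its solution into a flow that is efficient and has no very slow user (Section 4.2). We then make that flow fair by interpolation (Section 4.3).

Two standard devices, both justified in Appendix A, reduce every step to linear programming.

**Lemma 2 (Linearization).** *For $\delta\in(0,1]$, in time polynomial in the input size and $1/\delta$, one can compute convex, increasing, piecewise-linear functions $H_e,\Phi_e:\mathbb R\to\mathbb R$ such that for all $x\in[0,1]$:*

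*(a) $xt_e(x)\le H_e(x)\le(1+\delta)\,xt_e(x)$;*

*(b) every subgradient $\sigma$ of $\Phi_e$ at $x$ satisfies $t_e(0)\le\sigma\le t_e(x)\le(1+\delta)\sigma$.*

The second device is *time expansion*. It lets us optimize over flows on paths of bounded length when the edge lengths and the bound are integers and the bound is polynomial.

### 4.1 Two-Layer Traffic Assignment

In Sections 4.1 and 4.2, all commodities share an origin $o$, and commodity $k$ has destination $D_k$. The *two-layer network* has node set $V\times\{0,1\}$. Each edge $e=(u,v)$ has three copies:

- an *early* copy $(u,0)\to(v,0)$, with flow $x_e^-$;
- a *switching* copy $(u,0)\to(v,1)$, with flow $x_e^\circ$;
- a *late* copy $(u,1)\to(v,1)$, with flow $x_e^+$.

**Definition 3 (2L-TAP).** For a deadline $T>0$, the program 2L-TAP$_T$ is
$$\begin{aligned}
\min\quad&\sum_{e\in E}H_e(x_e)\\
\text{s.t.}\quad&(x^-,x^\circ,x^+)\ge0\text{ sends }d_k\text{ from }(o,0)\text{ to }(D_k,1)&&\forall k\in K,\\
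&x_e=x_e^-+x_e^\circ+x_e^+\le1&&\forall e\in E,\\
&H_e(x_e)\le T\,x_e^\circ&&\forall e\in E.
\end{aligned}$$

Each user switches layers exactly once. The last constraint gives each user a budget $T$, spent on the edge where the user switches. The total time spent on every edge must be covered by the budgets spent there. The constraint is convex because it involves only that total.

**Lemma 3 (Relaxation).** *If $g$ is feasible and $T\ge(1+\delta)M(g)$, then 2L-TAP$_T$ has a solution of value at most $(1+\delta)C(g)$.*

*Proof.* Let $y_e$ be the loads of $g$. We let each user switch at a uniformly random moment of the trip. That is, for each used path $P$ and each $e\in P$, we route $g_P\,t_e(y_e)/t_P(g)$ along $P$ with the switch on $e$. Then $x_e=y_e$ and
$$x_e^\circ=t_e(y_e)\sum_{P\ni e}\frac{g_P}{t_P(g)}\ \ge\ \frac{y_et_e(y_e)}{M(g)}\ \ge\ \frac{H_e(y_e)}{T}.$$
The bound on the value follows from Lemma 2(a). ∎

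Every cycle of the two-layer network lies within one layer. Cancelling flow on a cycle lowers $x_e$ and leaves $x_e^\circ$ unchanged. We may therefore assume that solutions have acyclic support.

### 4.2 Efficiency and Maximum Travel Time of 2L-TAP

An arbitrary path decomposition of a solution may contain many slow paths. The next lemma shows that the memoryless decomposition does not.

**Lemma 4 (Exponential Tail).** *Take a feasible solution of 2L-TAP$_T$ with acyclic support, and let $\ell_e=t_e(x_e)$. For every $s>0$ there is a path flow in $G$ of value at least $1-2\mathrm e^{-s}$ that has loads at most $x_e$, serves at most $d_k$ of each commodity $k$, and uses only paths with $\ell_P\le(2s+1)T$.*

*Proof.* On an edge with $x_e>0$ we have $x_e^\circ/x_e\ge\ell_e/T>0$. Hence $\ell_e\le T$, and
$$\frac{x_e^-}{x_e^-+x_e^\circ}\le1-\frac{\ell_e}{T}\le\mathrm e^{-\ell_e/T},\qquad
\frac{x_e^+}{x_e^++x_e^\circ}\le1-\frac{\ell_e}{T}\le\mathrm e^{-\ell_e/T}.\tag{3}$$

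Let $\pi(a)$ be the flow entering node $a$ of the two-layer network, and set $\pi(o,0)=1$. Start a random walk at $(o,0)$. At node $a$, it takes each outgoing arc with probability equal to the arc's flow divided by $\pi(a)$. At $a=(D_k,1)$, it stops as a user of commodity $k$ with probability $d_k/\pi(a)$. By induction in topological order, the walk traverses each arc with probability equal to its flow, and it ends in commodity $k$ with probability $d_k$.

Let $X^-$ and $X^+$ be the total $\ell$-lengths of its early and late arcs. We bound $X^-$ by following the walk forward and $X^+$ by following it backward.

Let $F_u(r)$ be the probability that the walk started at $(u,0)$ accumulates early length greater than $r$. We claim that $F_u(r)\le\mathrm e^{-r/T}$. This is trivial for $r<0$. For $r\ge0$, induction in reverse topological order and (3) give
$$F_u(r)=\sum_{\substack{e=(u,v)\\x_e^->0}}\frac{x_e^-}{\pi(u,0)}F_v(r-\ell_e)
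\le\sum_{e=(u,v)}\frac{x_e^-+x_e^\circ}{\pi(u,0)}\,\mathrm e^{-\ell_e/T}\mathrm e^{-(r-\ell_e)/T}=\mathrm e^{-r/T}.$$
Thus $\Pr[X^->sT]\le\mathrm e^{-s}$.

Now consider a trajectory through nodes $a_0,\dots,a_j$, along arcs with flows $\phi_1,\dots,\phi_j$, that ends in commodity $k$. Its probability is $d_k\prod_{i=1}^j\phi_i/\pi(a_i)$. So the reversed trajectory starts at $(D_k,1)$ with probability $d_k$ and repeatedly picks an incoming arc in proportion to its flow. The arcs entering layer 1 nodes are the late and switching copies. The same induction, with the second inequality in (3), gives $\Pr[X^+>sT]\le\mathrm e^{-s}$.

The switching arc has length at most $T$. With probability at least $1-2\mathrm e^{-s}$, the whole walk therefore has length at most $(2s+1)T$. Keep these trajectories, weighted by their probabilities. Project them to $G$ and remove their cycles. The resulting load on $e$ is at most the expected number of traversals of its copies, which is $x_e$. ∎

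Under the degree assumption, a missing fraction of the demand of order $1/m$ can be restored by scaling. This is the source of the factor $\log m$.

**Theorem 1 (Efficiency and Maximum Travel Time).** *Suppose all commodities share an origin, and let $\varepsilon\in(0,1]$. One can compute a list of path flows such that, for every feasible flow $g$, some $f$ in the list satisfies*
$$C(f)\le(1+\varepsilon)\,C(g)\qquad\text{and}\qquad M(f)\le(1+\varepsilon)\,\kappa\,M(g).$$
*This holds in each of the following forms.*

*(a) For any $\eta\in(0,1)$, and with no degree assumption, the flows serve all but at most $\eta$ of the total demand, and $\kappa=2\ln(2/\eta)+4$.*

*(b) For travel times of degree at most $m$, the flows are feasible, and $\kappa=2\ln\frac{m}{\varepsilon d_{\min}}+9$.*

*The running time is polynomial in the input size, $1/\varepsilon$ and $\kappa$.*

*Proof.* Let $\delta=\varepsilon/5$. Every feasible $g$ has $\min_et_e(0)\le M(g)\le\sum_et_e(1)$. So a polynomially long list of powers of $1+\delta$ contains, for each $g$, a deadline with
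$$(1+\delta)M(g)\le T\le(1+\delta)^2M(g).$$
For each listed $T$ for which 2L-TAP$_T$ is feasible, compute an optimal solution with acyclic support and set $\ell_e=t_e(x_e)$.

To prove (a), round each $\ell_e$ down to a multiple of $T/|V|$. For $s=1,2,\dots$, use time expansion to find a maximum flow on paths of rounded length at most $(2s+1)T$, with capacities $x_e$ and demand bounds $d_k$. Stop when its value is at least $1-\eta$. By Lemma 4, this happens for some $s\le\lceil\ln(2/\eta)\rceil$.

Rounding changes the length of a path by at most $T$. The resulting flow $f$ has loads at most $x_e$, so $M(f)\le(2s+2)T$. For the deadline matched to $g$, Lemmas 2 and 3 give
$$C(f)\le(1+\delta)C(g),\qquad M(f)\le(1+\delta)^2\big(2\ln(2/\eta)+4\big)M(g).$$

To prove (b), take $\eta=\delta d_{\min}/m$. Each commodity then misses at most a fraction $\delta/m$ of its demand. Scale each commodity up to its full demand. Loads grow by a factor of at most $(1-\delta/m)^{-1}$, and travel times by at most $(1-\delta/m)^{-m}\le(1-\delta)^{-1}$. The claim follows because $(1+\delta)(1-\delta)^{-2}$ and $(1+\delta)^2(1-\delta)^{-1}$ are at most $1+\varepsilon$, and $2\ln10+4<9$. ∎

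Reversing all edges gives the same result for a common destination.

### 4.3 Restoring Fairness by Interpolation

The flow of Theorem 1 can still be unfair, since some users may be very fast. Letting it settle into a UE may increase its cost greatly, as in Braess's paradox. We instead assign each path a target time, with all targets within a factor $\beta$ of one another. We then find a flow whose times on used paths are nearly proportional to the targets.

**Theorem 2 (Fairness by Interpolation).** *Let $f$ be a feasible single-commodity flow given by its used paths, and let $\beta>1$ and $\varepsilon\in(0,1]$. In time polynomial in the input size, $1/\varepsilon$ and $1/(\beta-1)$, one can compute a $\beta$-equilibrium $z$ with*
$$C(z)\le(1+\varepsilon)\left(C(f)+\frac{M(f)}{\beta-1}\right).$$

*Proof.* If $f$ is a $\beta$-equilibrium, return it. Otherwise set
$$\delta=\frac{\varepsilon}{5}\min\{1,\beta-1\},\qquad L=\frac{(1+\delta)M(f)}{\beta-1-\delta},$$
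so that $(1+\delta)(L+M(f))=\beta L$.

For a path flow $z$ with loads $z_e$, write $\Phi(z)=\sum_e\Phi_e(z_e)$. Choose a subgradient of each $\Phi_e$ at the load of $f$. Let $r_P$ be the sum of these subgradients along $P$ if $f$ uses $P$, and let $r_P=0$ otherwise. Lemma 2(b) gives $0\le r_P\le M(f)$ and $r\cdot f\le C(f)$. Since the subgradients are positive, convexity gives
$$\Phi(z)\ge\Phi(f)+r\cdot(z-f)\qquad\text{for all }z\ge0.\tag{4}$$

For $\alpha\in[0,1]$, consider the program
$$\min_{z\ge0,\ |z|\le2}\ \Psi_\alpha(z):=\Phi(z)-\alpha\sum_P(L+r_P)z_P .$$
This is a linear program of polynomial size, with one variable for each path used by $f$ and an ordinary edge flow for the remaining paths. We proceed in three steps.

*Step 1: a minimizer of value one is a $\beta$-equilibrium.* The constraint $|z|\le2$ is slack. So there are subgradients $\sigma_e$ of $\Phi_e$ at $z_e$ with $\sigma_P\ge\alpha(L+r_P)$ for all $P$, with equality on used paths. By Lemma 2(b), every path takes at least $\alpha L$, and every used path satisfies
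$$t_P(z)\le(1+\delta)\,\alpha\,(L+r_P)\le\beta\alpha L.\tag{5}$$

*Step 2: such a minimizer can be found for some $\alpha<1$.* At $\alpha=0$ the zero flow is optimal. At $\alpha=1$, inequality (4) gives
$$\Psi_1(z)\ge\Psi_1(f)+L(1-|z|).$$
By Step 1, $f$ is not a minimizer of $\Psi_1$. Hence every minimizer of $\Psi_1$ has value greater than one.

Bisect on $\alpha$, keeping a minimizer of value below one at the left endpoint and a minimizer of value at least one at the right endpoint. The breakpoints of a parametric linear program are rationals of polynomial bit length. The optimal set is constant between consecutive breakpoints, and at a breakpoint it contains the optimal sets on both sides.

After polynomially many steps the interval contains at most one breakpoint, so the two stored flows minimize the same $\Psi_\alpha$. Their convex combination $z$ of value one is also a minimizer. Since $|z|=1$, we have $\alpha<1$.

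*Step 3: the cost.* Both $z$ and $f$ have value one, so $\Psi_\alpha(z)\le\Psi_\alpha(f)$ reads $\Phi(z)-\Phi(f)\le\alpha\,r\cdot(z-f)$. Together with (4), this gives $(1-\alpha)\,r\cdot(z-f)\le0$. Hence $r\cdot z\le r\cdot f\le C(f)$. By (5),
$$C(z)\le(1+\delta)\big(L+C(f)\big).$$
The theorem follows since $(1+\delta)^2/(\beta-1-\delta)\le(1+\varepsilon)/(\beta-1)$. ∎

### 4.4 The Approximation Guarantee

**Theorem 3 (Logarithmic Approximation of $\beta$-SO).** *Consider a single commodity with convex travel times of degree at most $m$, and let $\beta>1$ and $\varepsilon\in(0,1]$. In time polynomial in the input size, $\log m$, $1/\varepsilon$ and $1/(\beta-1)$, one can compute a $\beta$-equilibrium $z$ such that every $\beta$-fair flow $g$ satisfies*
$$C(z)\le(1+\varepsilon)^2\left(1+\frac{\beta}{\beta-1}\Big(2\ln\frac m\varepsilon+9\Big)\right)C(g).$$

*Proof.* Apply Theorem 2 to each flow in the list of Theorem 1(b), and return the cheapest result. By (1), the list contains a flow with $C(f)\le(1+\varepsilon)C(g)$ and $M(f)\le(1+\varepsilon)\kappa\beta\,C(g)$, where $\kappa=2\ln(m/\varepsilon)+9$. ∎

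## 5 Optimality of the Method

We now show that the logarithm in Theorems 1 and 3 is necessary.

**Theorem 4 (Logarithmic Hardness).** *There is an absolute constant $c>0$ such that the following holds for every $\beta>1$ and every sufficiently large fixed $m$. On acyclic single-commodity networks with convex travel times of degree at most $m$, it is NP-hard to approximate the min-max problem within $c\ln m$, and $\beta$-SO within $(c\ln m)/\beta$. For polynomials of degree at most $m$ with nonnegative coefficients, the same holds with $\ln m/\ln\ln m$ in place of $\ln m$.*

We use a theorem of Feige [16] on formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some constant $\gamma\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\gamma$ fraction of the clauses.

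The reduction nests copies of the formula. In each copy, most users leave for the destination and congest one literal of each variable. The others continue through a clause to a deeper copy. They avoid delay only if that clause has an uncongested literal.

*Proof.* Let the formula have $n$ variables and $5n/3$ clauses. In the convex case, set $\varphi(x)=\max\{0,4x-1\}/3$ and $q=1/4$. In the polynomial case, set $\varphi(x)=x$ and $q=1/h^2$. In both cases, $h$ is the largest integer with
$$\big(6/(\gamma q)\big)^h\le\sqrt m.\tag{6}$$
Thus $h=\Theta(\ln m)$ in the first case and $h=\Theta(\ln m/\ln\ln m)$ in the second. In both, $\varphi(1)=1$, $\varphi(2/5)\ge1/5$, and $h\varphi(q)\to0$ as $m\to\infty$.

*Construction.* A *gadget of depth* $j\in\{0,\dots,h\}$ has an entry node, a node for each literal, and a node for each variable. It contains:

- a *literal edge* from the entry to each literal node, with time $\varphi(x/u_j)$;
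- edges of time zero from the two literal nodes of each variable to that variable's node;
- an *exit* from each variable node to the destination, with time $(x/u_j)^m$, where we call $u_j$ its capacity;
- if $j<h$, a new gadget of depth $j+1$ for each clause, with edges of time zero from the clause's three literal nodes to its entry.

The origin is the entry of the single gadget of depth zero. Finally, add $1/m$ to every travel time. All functions are then positive and convex. They have degree at most $m$ because $xt'(x)\le m\,t(x)$ wherever the derivative exists. The network is acyclic and has polynomial size for fixed $m$.

Set $u_{j+1}=qu_j/(10n)$, and choose $u_0$ so that the exit capacities sum to one. The total capacity shrinks by a factor $q/6$ from each depth to the next. So the exits of depth $j$ have total capacity at least $\frac12(q/6)^j$. Also, the exits in or below one gadget of depth $j+1$ have total capacity at most $2nu_{j+1}=qu_j/5$.

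*Satisfiable formulas.* Fix a satisfying assignment and load every exit to its capacity. In each gadget, supply each exit through the false literal of its variable, and each child gadget through a true literal of its clause. A false literal edge of depth $j$ has load $u_j$. A true one has load at most $5\cdot qu_j/5=qu_j$.

Each user crosses one false literal edge, one exit, at most $h$ true literal edges, and at most $2h+3$ edges in all. All travel times therefore lie in
$$\big[\,2,\ 2+h\varphi(q)+(2h+3)/m\,\big].$$
For large $m$, this flow is $\beta$-fair and has $C\le M\le3$.

*Formulas far from satisfiable.* We show that every feasible flow has $M\ge h/5$. We may assume $M\le h$. Each exit then carries at most $1+\eta$ times its capacity, where $\eta=h^{1/m}-1\le2(\ln h)/m$.

Call an exit, and its variable, *starved* if it carries less than $4/5$ of its capacity. Exit loads and exit capacities both sum to one, so the starved exits have total capacity at most $5\eta$. By (6), the fraction of starved exits at any one depth is at most
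$$\xi:=10\eta\,(6/q)^h\le\frac{20\ln h}{\sqrt m}\,\gamma^h .$$
For large $m$ we have $(3h+1)\xi<\gamma^h$.

Call a literal edge *slow* if its time is at least $1/5$. Call a gadget of depth $j$ *delayed* if every path from the origin to its entry contains $j$ slow edges. Let $p_j$ be the fraction of depth-$j$ gadgets that are delayed, so $p_0=1$.

In each gadget, define an assignment by making false the more heavily loaded literal of each variable, breaking ties arbitrarily. If the variable is not starved, that literal edge carries at least $2u_j/5$ and is slow. At least a $\gamma$ fraction of the gadget's clauses are violated. If the gadget is delayed, each violated clause without a starved variable leads to a delayed child.

Each variable lies in five of its gadget's $5n/3$ clauses. So at most a $3\xi$ fraction of all clauses at depth $j$ contain a starved variable. Therefore
$$p_{j+1}\ge\gamma p_j-3\xi,\qquad\text{and so}\qquad p_h\ge\gamma^h-3h\xi>\xi .$$
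Some delayed gadget of depth $h$ thus has an exit that is not starved. Its users travel for at least $h/5$.

Hence $M\ge h/5$ for every feasible flow, and $C\ge h/(5\beta)$ for every $\beta$-fair flow by (1). The gaps between the two cases are $h/15$ and $h/(15\beta)$. ∎

**Remark 1.** By Theorem 2 and (1), for a single commodity and fixed $\beta>1$, the best $\beta$-equilibrium costs at most a constant times the best $\beta$-fair flow. So for convex travel times of degree at most $m$, the best approximate equilibrium problem of [2] also has approximability $\Theta(\log m)$.

The next result shows that the two modeling restrictions in Theorem 3 are needed. Its proof is in Appendix B.

**Theorem 5 (Limits of the Guarantee).** *There is an absolute constant $c>0$ such that, for every $\beta>1$ and BPR functions with a sufficiently large fixed exponent $m$, the following problems are NP-hard to approximate within $cm/(\beta\ln m)$ on general directed networks:*

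*(a) minimizing $C$ subject to positive-path $\beta$-fairness, with one commodity;*

*(b) $\beta$-SO with two commodities that share an origin.*

## 6 Constant Factors for BPR Functions

The reduction in Theorem 4 combines steep and gentle congestion terms. When all congestion terms have the same exponent, the logarithm disappears. Let
$$\zeta_m=\max_{0\le w\le1}\big(w^{1/(m+1)}-w\big)=m\,(m+1)^{-(m+1)/m}<1 .$$
The UE approximates the single-commodity min-max problem within $1/(1-\zeta_m)$ [9, 10], which is unbounded in $m$. We replace this factor by $1+\zeta_m$. For example, $\zeta_1=1/4$ and $\zeta_4\approx0.535$.

**Theorem 6 (Min-Max Routing with BPR Functions).** *For a single commodity and BPR functions with common exponent $m$, the min-max problem can be approximated within $1+\zeta_m+\varepsilon$, in time polynomial in the input size, $m$ and $1/\varepsilon$.*

*Proof.* Let $g$ be optimal, with loads $y_e$, and let $\delta\le1/2$. Try all powers of $1+\delta$ as in Theorem 1 and keep the best feasible result. We analyze a deadline with $M(g)\le T\le(1+\delta)M(g)$, and rescale time so that $T=1$.

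Round each $b_e$ down to a multiple $\hat b_e$ of $\delta/|V|$, and admit the paths with $\hat b_P\le1$. Let the reward $v_P$ be the least multiple of $\delta$ strictly above $(1-\hat b_P)^{1/(m+1)}$. Using time expansion, solve
$$\max_{f\ge0,\ |f|\le1}\ \sum_Pv_Pf_P-\sum_e\big(\Phi_e(x_e)-b_ex_e\big)$$
over the admitted paths.

At an optimum there are subgradients $\sigma_e$ and a multiplier $\nu\ge0$ with $\sigma_P-b_P\ge v_P-\nu$ on admitted paths, with equality on used paths. Moreover $\nu=0$ if $|f|<1$. Every used path therefore satisfies
$$t_P(f)\le(1+\delta)(b_P+v_P)\le(1+\delta)(1+\zeta_m+2\delta).\tag{7}$$

We claim that $|f|\ge1/(1+4\delta)$. Suppose $|f|<1$, so that $\nu=0$. A path $P$ used by $g$ is admitted and has $\sum_{e\in P}a_ey_e^m\le1-\hat b_P<v_P^{m+1}$. Lemma 2(b) and Hölder's inequality give
$$v_P\le\sum_{e\in P}a_ex_e^m\le\Big(\sum_{e\in P}a_ey_e^m\Big)^{\frac1{m+1}}\Big(\sum_{e\in P}\frac{a_ex_e^{m+1}}{y_e}\Big)^{\frac m{m+1}} .$$
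Hence $\sum_{e\in P}a_ex_e^{m+1}/y_e\ge1$. Multiplying by $g_P$ and summing over $P$ gives $\sum_ea_ex_e^{m+1}\ge1$.

On each path used by $f$, inequality (7) gives $t_P(f)-b_P\le v_P+\delta(b_P+v_P)\le1+4\delta$. Thus
$$1\le\sum_ea_ex_e^{m+1}=\sum_Pf_P\big(t_P(f)-b_P\big)\le(1+4\delta)|f|,$$
which proves the claim.

Scaling $f$ to value one multiplies travel times by at most $(1+4\delta)^m$. Taking $\delta$ to be a small constant multiple of $\varepsilon/m$ completes the proof. ∎

**Corollary 1 (Fair Routing with BPR Functions).** *Consider a single commodity and fixed $\varepsilon>0$.*

*(a) For fixed $\beta>1$ and BPR functions with common exponent $m$, $\beta$-SO can be approximated within $(1+\zeta_m+\varepsilon)\beta^2/(\beta-1)$, in time polynomial in the input size and $m$.*

*(b) For affine travel times and $\beta=1$, it can be approximated within $5/4+\varepsilon$ in polynomial time.*

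*Proof.* Let $f$ be the flow of Theorem 6. For (a), apply Theorem 2, use $C(f)\le M(f)$ and (1), and rescale $\varepsilon$.

For (b), we use an algorithmic form of the fact that affine min-max flows can be chosen fair [10]. Let $\mathcal Q$ be the set of paths used by $f$. Minimize $\mu$ over feasible flows on $\mathcal Q$, subject to $t_P\le\mu$ for all $P\in\mathcal Q$. This is a linear program. If its solution leaves a path unused, delete that path and repeat. The value $\mu$ never increases, so $\mu\le M(f)$.

At termination, every path in $\mathcal Q$ is used. Complementary slackness then gives a probability vector $\lambda$ on $\mathcal Q$ such that $\sum_P\lambda_Pt_P(z)=\mu$ for every feasible flow $z$ on $\mathcal Q$. Let $z$ be the UE restricted to $\mathcal Q$, which solves a convex quadratic program. It is 1-fair, and its common travel time is $\min_{P\in\mathcal Q}t_P(z)\le\mu$. By (1), $C(z)\le(5/4+\varepsilon)C(g)$ for every 1-fair flow $g$. ∎

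By comparison, a planner who can only close edges cannot efficiently improve on $4/3$ for affine travel times unless P = NP [15].

## 7 Conclusion and Future Work

For a single O-D pair, fixed $\beta>1$ and convex travel times of degree at most $m$, we showed that the approximability of $\beta$-SO on used paths is $\Theta(\log m)$. The algorithm compares its output with a relaxation of the fair problem, and it chooses how edge flows are divided into routes. For the positive-path measure, which ignores that choice, the order $m/\log m$ cannot be improved unless P = NP.

Several questions remain. First, the constants in Theorem 3 improve on earlier bounds only for large $m$, and we have not evaluated the method numerically. Second, we do not know the optimal dependence on $\beta$ as $\beta\to1$, and a factor $\log\log m$ separates our bounds for polynomials with nonnegative coefficients. Finally, it would be useful to identify assumptions on road networks that allow similar guarantees for many O-D pairs despite Theorem 5.

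## Appendix

### A Proof of Lemma 2 and Time Expansion

Fix an edge and write $t=t_e$. By convexity, $t$ is Lipschitz on $[0,2]$ with constant $t(3)$. Choose a power of two $\Delta\le\delta t(0)/(2t(3))$ of polynomial bit length.

Set $w_0=0$. Let $w_{j+1}$ be the largest multiple of $\Delta$ in $[0,2]$ with $t(w_{j+1})\le(1+\delta)t(w_j)$, found by binary search, and stop upon reaching 2. Unless $w_{j+1}=2$, we have $t(w_{j+1})\ge(1+\delta/2)t(w_j)$. So the grid has $O\big(1+\delta^{-1}\ln(t(2)/t(0))\big)$ points.

Let $H_e$ interpolate the convex function $xt(x)$ at the grid points. Then $H_e(x)\ge xt(x)$ on $[0,2]$. Since $H_e(x)/x$ is nondecreasing, each $x\in(w_j,w_{j+1}]$ satisfies $H_e(x)/x\le t(w_{j+1})\le(1+\delta)t(x)$. This proves (a).

Let $\Phi_e(0)=0$, and let $\Phi_e$ have slope $t(w_j)$ on $[w_j,w_{j+1}]$. Extend both functions linearly outside $[0,2]$. Property (b) follows from the choice of the grid. ∎

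For time expansion, suppose the edges have nonnegative integer lengths $\lambda_e$ and the length bound is $\Lambda$. Create nodes $(v,i)$ for $0\le i\le\Lambda$. For each edge $e=(u,v)$, create arcs $(u,i)\to(v,i+\lambda_e)$. Flows from $(o,0)$ in this network represent flows on walks of length at most $\Lambda$. Edge loads, and the amounts delivered at each length, are linear in the arc flows.

Removing cycles from a walk increases neither its length nor any load. In Theorems 1 and 6, this preserves feasibility and does not worsen the objective. Solving the expanded linear program and decomposing its solution therefore gives an optimal flow on polynomially many simple paths.

### B Proof of Theorem 5

Given a directed graph $\Gamma$ with distinct terminals $u_1,v_1,u_2,v_2$, it is NP-complete to decide whether there are vertex-disjoint paths from $u_1$ to $v_1$ and from $u_2$ to $v_2$ [17]. Both parts reduce from this problem. All edges of $\Gamma$ receive a constant time $\theta>0$. We choose $\theta$ so that $\theta|E|\le1/m$ in the final network, and we take $m$ large enough that $1+1/m\le\beta\le m/2$.

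**(a)** Replace each junction $J_i$ of the ladder, $1\le i\le N$, by a copy of $\Gamma$. Let $A_i$ enter $u_1$ and $R_i$ leave $v_1$. Let $R_{i-1}$ enter $u_2$ and $B_i$ leave $v_2$.

If the disjoint paths exist, the routes (2) can be made internally vertex-disjoint. They are then the only positive paths, and their times lie in $[5,5+1/m]$. The flow is fair and has $C\le6$.

Otherwise, we claim that every feasible flow has a positive path of time above $N$. Suppose not. The cut argument of Observation 1 shows that all $A_i$, $B_i$ and $R_i$ carry flow.

We show that in each copy of $\Gamma$, the edges with positive flow connect $u_2$ to $v_1$. If they did not, the flow entering at $u_2$ would leave at $v_2$, and the flow leaving at $v_1$ would have entered at $u_1$. The two resulting paths share a vertex, which connects $u_2$ to $v_1$ after all.

So there is a positive path through all of $R_0,\dots,R_N$. Its time exceeds $N$, a contradiction. Every flow that is $\beta$-fair on positive paths therefore has $C\ge N/\beta$. The gap is $N/(6\beta)$.

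**(b)** Let $\eta=(\ln m)/m$. One commodity sends $1-2\eta$ from $o$ to a node $v$, and the other sends $2\eta$ from $o$ to a node $D$. The network consists of $\Gamma$ and the following edges:

- a *shared* edge $(o,v)$ with time $\theta+x^m$;
- a *bypass* $(o,D)$ with time $1+(x/\eta)^m$;
- edges $(v,D)$, $(v,u_1)$ and $(v_2,D)$ with time $\theta$;
- a *detour* edge $(v_1,u_2)$ with time 2.

If the disjoint paths exist, send $\eta$ along the bypass and $\eta$ through $v$ and the detour. The shared edge has load $1-\eta$, and $(1-\eta)^m\le1/m$. Both routes to $D$ take between $2$ and $2+2/m$. The flow is $\beta$-fair and has $C\le2/m+6\eta\le8\eta$.

Otherwise, no simple path from $o$ to $D$ contains the detour. Every route through $v$ then takes at most $x^m+1/m$, where $x$ is the load of the shared edge. A $\beta$-fair flow falls into one of three cases.

- If the bypass is unused, then $x=1$ and $C\ge1$.
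- If the bypass carries all traffic to $D$, then $C\ge2\eta\,2^m\ge1$.
- If both kinds of route are used, fairness gives $x^m\ge1/\beta-1/m\ge1/(2\beta)$. Hence $C\ge(1-2\eta)/(2\beta)\ge1/(4\beta)$.

The gap is at least $m/(32\beta\ln m)$. ∎
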